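# Large time accuracy of stochastic Galerkin methods for controlled tumour growth: a sharp condition on the therapy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Fokker–Planck models of tumour growth with uncertain Gompertz or von Bertalanffy parameters and a deterministic feedback therapy. Under mild growth and sign conditions on the therapy, we prove that the stochastic Galerkin method converges uniformly in time for all such models if and only if the kill rate per unit volume is a nondecreasing function of the volume. In the monotone case, for analytic parameters on a compact set and compactly supported deterministic data, the error in a weighted Cramér distance is at most $Ce^{-cM/\log M}$ at all times, where $M$ is the polynomial degree. The uncertainty need not be small. For every non-monotone therapy we construct Gompertz models, with small noise and arbitrarily small correlated uncertainties, whose Galerkin approximations of all large degrees diverge exponentially in time. The instability comes from a matrix version of Kramers' law in which the escape rate has the wrong sign.

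## 1 Introduction

In the kinetic description of tumour growth proposed in [2], the risk for a cohort of patients is read from the large time distribution of the volumes. Medaglia et al. [1] introduced patient-dependent parameters $\mathbf z$ into this model and studied therapies that reduce the resulting variability. They computed equilibria and tails with a stochastic Galerkin (sG) scheme. Their stability estimate, $\|\hat{\mathbf f}(t)\|^2_{L^2}\le e^{C_At}\|\hat{\mathbf f}(0)\|^2_{L^2}$, gives no information at large times.

Exponentially growing bounds also appear for related Fokker–Planck models in [3, 4]. Error estimates that are uniform in time are available for collisional equations near a deterministic equilibrium, see [5]. In the tumour model the equilibrium depends on $\mathbf z$. So does the natural Lyapunov functional, and its dissipation need not survive the projection.

For ordinary differential equations it is known that a Galerkin projection may destroy stability [6]. A $3\times3$ system is found numerically to be unstable at all degrees up to ten in [7]. These results leave open whether the same can happen, at arbitrarily high degree, for a scalar linear Fokker–Planck equation.

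Here we characterise the therapies for which the scheme can be trusted at large times, whatever the uncertain growth law. The deciding quantity is the kill rate per unit volume. The standing assumptions are given in Section 2.

- If the kill rate is nondecreasing, the sG system is exponentially stable. For compactly supported deterministic data it is spectrally accurate, uniformly in time and in the strength of the therapy (Theorem 3.2).
- Otherwise, there are Gompertz models with small noise and arbitrarily small correlated uncertainties for which the error grows exponentially at every sufficiently large degree (Theorem 4.1).

The controls obtained in [1] from a quadratic cost are in the first class. The saturated controls associated with the $L^1$ cost are in the second.

The first result builds on two known ideas. Auricchio and Toscani [8] showed that deterministic Fokker–Planck equations with linear drift contract the Cramér distance. Moreover, dissipativity in a parameter-independent Hilbert norm passes to Galerkin projections, see [7]. The second result requires a new mechanism. The projection turns the prefactor in Kramers' law [9] into a matrix, and for large degrees the complex Airy operator forces an eigenvalue of this matrix into the left half-plane.

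Section 2 presents the model and the scheme. Sections 3 and 4 treat monotone and non-monotone therapies respectively.

## 2 The controlled model and its Galerkin formulation

### 2.1 Growth laws and therapies

Let $\mathbf z$ have an arbitrary probability law $\rho$ on $\Omega=[-1,1]^d$. The density $f(\mathbf z,x,t)$ of tumours of volume $x>0$ solves, with no-flux conditions,

$$
\partial_tf=\partial_x\Big[-\big(\Phi_\delta-k(\log x)\big)xf+D\,\partial_x(x^2f)\Big],\qquad
\Phi_\delta=\frac{\mu}{2\delta}\Big(1-\Big(\frac{x}{x_L}\Big)^{\delta}\Big),\tag{1}
$$

where $D=\sigma^2/2>0$.

A *growth law* consists of functions $\mu>0$, $x_L>0$ and $\delta$ of $\mathbf z$, real analytic near $\Omega$. We assume either $\delta\equiv0$ (Gompertz, understood as a limit) or $-1\le\delta<0$ on $\Omega$ (von Bertalanffy).

A *therapy* is a function $k:\mathbb R\to\mathbb R$, independent of $\mathbf z$, which is the sum of a nondecreasing function and a bounded measurable one, and satisfies

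$$
|k(y)|\le Ce^{|y|},\qquad y\,k(y)\ge0\quad\text{for }|y|\ge R_0 .\tag{2}
$$

It is *monotone* if it agrees almost everywhere with a nondecreasing function.

The quadratic cost in [1], with target $x_d$, penalisation $\kappa$ and selective function $S(x)=1$ or $\sqrt x$, gives respectively

$$
k=\frac{1-x_d/x}{\kappa},\qquad k=\frac{x-x_d}{\kappa}.
$$

Both are monotone, with $R_0=|\log x_d|$. For the $L^1$ cost with $|u|\le u_{\max}$, the pointwise limit of the feedback of [1] in the quasi-invariant scaling corresponds to

$$
k=u_{\max}\frac{S(x)}{x}\operatorname{sign}(x-x_d)\,\mathbf 1_{\{2S(x)|x-x_d|>\kappa\}} .
$$

This therapy is positive for large $x$ and tends to zero, so it is not monotone.

### 2.2 Stochastic Galerkin methods

Set $y=\log x$ and $F(\mathbf z,y,t)=\int_0^{e^y}f\,dx$. Denoting $\partial_y$ by a prime, we rewrite (1) as

$$
\partial_tF=DF''-bF',\qquad b=a-k,\tag{3}
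$$

where, in the Gompertz and von Bertalanffy cases respectively,

$$
a=\alpha(\log x_L-y)-D,\quad \alpha=\frac\mu2,\qquad\qquad
a=q\big(x_L^{-\delta}e^{\delta y}-1\big)-D,\quad q=\frac{\mu}{2|\delta|}.
$$

In both cases $a$ decreases in $y$.

Let $P_M$ be the orthogonal projection of $L^2_\rho$ onto a finite dimensional space containing the polynomials of total degree at most $M$. This includes the tensor product spaces of [1]. The change of variables does not involve $\mathbf z$, so the sG scheme for (1) becomes

$$
\partial_tF^M=D(F^M)''-P_M\big(b\,(F^M)'\big),\qquad F^M=P_MF^M.\tag{4}
$$

We write $\|\cdot\|$ for the norm of $L^2(\rho\otimes dy)$ and use the weighted Cramér norms

$$
\|G\|_\omega=\|e^{\omega|y|}G\|.
$$

Fix a smooth distribution function $\Theta$ with $\Theta'$ compactly supported. By a *solution* of (3) or (4) we mean a weak solution for which $G=F-\Theta$ satisfies

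$$
\|G\|_1\in L^\infty_{\rm loc}[0,\infty),\qquad \|G'\|_1\in L^2_{\rm loc}[0,\infty).\tag{5}
$$

Finally, let $\omega_*=\infty$ for Gompertz growth and $\omega_*=1+\min_\Omega q/D$ for von Bertalanffy growth. The latter is the smallest Pareto index of the untreated equilibria.

For $0<r<\omega$, integration by parts shows that $\|F-F^M\|_\omega$ controls the $L^2_\rho$ error on the moment $\int x^rf\,dx$. Since $\omega_*>1$, the estimates below cover the mean volume.

## 3 Monotone therapies

### 3.1 An energy estimate

**Lemma 3.1.** *Let $\psi(y)$ be nondecreasing, with $\psi=0$ on $[-R,R]$ and $|\psi|\ge1$ elsewhere, and set $\varphi=\exp\int_0^y\psi$. Let $b(\mathbf z,y)$ be real and nonincreasing in $y$, with $|b|\le Ce^{|y|}$ and*

$$
D\psi^2+b\psi\le-c_0\psi^2,\qquad c_0>0.\tag{6}
$$

*There exist $\eta,\nu,C_1>0$, depending only on $D,R,c_0$, with the following property. Let $P$ be an orthogonal projection of $L^2_\rho$, let $G(0),h_0,h_1$ take values in its range, and let $\tilde b$ be complex with $|\tilde b|\le\eta(1+|\psi|)$. Then*

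$$
\partial_tG=DG''-P\big((b+\tilde b)G'\big)+h_0+h_1'
$$

*has a solution in the class (5) such that*

$$
\|\varphi G(t)\|\le e^{-\nu t}\|\varphi G(0)\|+C_1\sup_{t\ge0}\big(\|\varphi h_0\|+\|\varphi h_1\|\big),\tag{7}
$$

*provided the right-hand side is finite. For any bounded $\tilde b$, small or not, a solution in the class (5) exists and is unique.*

*Proof.* Suppose first that $b,\tilde b,\psi$ are bounded, so that the standard variational theory applies, and put $v=\varphi G$. When we test with $\varphi^2\bar G$, the projection disappears. The diffusion contributes $-D\|v'\|^2+D\|\psi v\|^2$. Since $b$ is nonincreasing, the real drift contributes

$$
-\frac12\,\mathbb E\int b\,(|v|^2)'\,dy+\mathbb E\int b\psi|v|^2dy\le\mathbb E\int b\psi|v|^2dy .
$$

Hence (6) gives

$$
\begin{aligned}
\frac12\frac{d}{dt}\|v\|^2\le{}&-D\|v'\|^2-c_0\|\psi v\|^2+\eta\|(1+|\psi|)v\|\,\|v'-\psi v\|\\
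&+\|\varphi h_0\|\,\|v\|+\|\varphi h_1\|\,\|v'+\psi v\|.
\end{aligned}
$$

Because $|\psi|\ge1$ outside $[-R,R]$, we have $\|v\|^2\le C_R(\|v'\|^2+\|\psi v\|^2)$. For small $\eta$, the inequalities of Young and Gronwall give (7), together with a bound on $\int_0^t\|\varphi G'\|^2$. For a general bounded $\tilde b$ they give bounds that grow exponentially in time.

For unbounded coefficients, freeze $b,\tilde b,\psi$ beyond $y=\pm n$ at their values at $\pm n$. The hypotheses are preserved and the weights increase to $\varphi$. A weak limit as $n\to\infty$ is the required solution.

Finally, let $\tilde b$ be bounded and let $G$ be the difference of two solutions. By (5), $bG'$ is square integrable and $b|G|^2$ is integrable. We may therefore test with $\bar G$, obtaining $\frac{d}{dt}\|G\|^2\le C\|G\|^2$. Thus $G=0$. ∎

For $1\le\omega<\omega_*$ and monotone $k$, condition (6) holds with

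$$
b=a-k,\qquad \psi=\omega\operatorname{sign}(y)\mathbf 1_{\{|y|>R\}},\tag{8}
$$

if $R\ge R_0$ is large. Indeed $k\psi\ge0$, while $a\to+\infty$ as $y\to-\infty$ and $a\to-\infty$ or $-(q+D)$ as $y\to+\infty$, uniformly on $\Omega$. The weight $\varphi$ is then comparable to $e^{\omega|y|}$.

For a general therapy, we normalise the nondecreasing part to vanish at $0$ and place the bounded part in $\tilde b$. Thus (3) and (4) are always well posed.

### 3.2 Uniform in time spectral convergence

**Theorem 3.2.** *Let the therapy be monotone, let the growth law, $\rho$ and $\sigma$ be arbitrary, and let $1\le\omega<\omega_*$.*

*(a) Any two solutions of (4) with initial data at finite $\|\cdot\|_\omega$ distance from $\Theta$ satisfy*

$$
\|F^M(t)-\tilde F^M(t)\|_\omega\le Ce^{-\nu t}\|F^M(0)-\tilde F^M(0)\|_\omega .
$$

*(b) Let $F(0)=F^M(0)=F_0$ be the distribution function of a deterministic probability measure with compact support in $y$. Then, for $M\ge2$,*

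$$
\sup_{t\ge0}\|F(t)-F^M(t)\|_\omega\le
\begin{cases}
Ce^{-cM}&\text{if $\delta$ does not depend on }\mathbf z,\\
Ce^{-cM/\log M}&\text{in general.}
\end{cases}
$$

*The positive constants $C,c,\nu$ are independent of $M$ and $\rho$, and depend on the therapy only through $R_0$.*

In particular, for the quadratic controls of [1] the estimates are uniform in $\kappa$.

*Proof.* Part (a) is Lemma 3.1 with the choice (8). We prove (b) in four steps.

*Step 1: reduction to polynomial approximation.* Put $G=F^M-P_MF$ and $F^\perp=F-P_MF$. Since $k$ is deterministic, $P_M(k(F^\perp)')=0$. Therefore

$$
\partial_tG=DG''-P_M(bG')+\big(P_M(aF^\perp)\big)'-P_M(a'F^\perp),\qquad G(0)=0.
$$

We have $|a|+|a'|\le Cm$, where $m=1+|y|$ for Gompertz growth and $m=1+e^{-y}$ for von Bertalanffy growth. Let

$$
Y=L^\infty\big(\mathbb R_+;L^2(m^2e^{2\omega|y|}dy)\big).
$$

By (7) and the minimising property of $P_M$,

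$$
\sup_t\|F-F^M\|_\omega\le C\sup_t\|mF^\perp\|_\omega\le C\inf_{\mathsf p}\sup_{\mathbf z\in\Omega}\|F(\mathbf z)-\Theta-\mathsf p(\mathbf z)\|_Y.\tag{9}
$$

The infimum is over $Y$-valued polynomials of total degree at most $M$.

*Step 2: holomorphic extension.* Let $F_L$ solve (3) with $a$ replaced by

$$
a_L(\mathbf z,y)=a(\mathbf z,\max\{y,-L\}).
$$

If $\delta$ is constant we take $L=\infty$. Otherwise $L$ is large and finite.

Fix $\mathbf z_0\in\Omega$ and define $\psi=-a_L(\mathbf z_0,y)/(2D)$ for $y<-R$. For $y>R$, use the same formula in the Gompertz case and $\psi=\omega$ in the von Bertalanffy case. Set $\psi=0$ on $[-R,R]$. We enlarge $R$, independently of $\mathbf z_0$ and $L\ge R$, so that $|\psi|\ge\omega+1$ wherever the first formula is used. Then (6) holds for $b=a_L(\mathbf z_0,\cdot)-k$, and $\varphi\ge c\,me^{\omega|y|}$.

For complex $\mathbf z$, set $\tilde b=a_L(\mathbf z,\cdot)-a_L(\mathbf z_0,\cdot)$. The explicit form of $a$ gives $|\tilde b|\le\eta(1+|\psi|)$ for $|\mathbf z-\mathbf z_0|<\varrho$, where

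$$
\varrho=c\quad\text{if $\delta$ is constant},\qquad \varrho=c/L\quad\text{otherwise}.
$$

The factor $1/L$ keeps $e^{(\delta(\mathbf z)-\delta(\mathbf z_0))y}$ close to $1$ on $[-L,0]$.

To obtain bounds uniform in the therapy, we use a reference profile adapted to $k$. Let $K=\int_0^yk$, and fix a smooth cut-off $\chi_0\ge0$ equal to $1$ on $[-R_0-1,R_0+1]$. Let $\Theta_k$ be the distribution function with density $Z^{-1}\chi_0e^{-K/D}$. The equation for $F_L-\Theta_k$ has the source

$$
DZ^{-1}\chi_0'e^{-K/D}-a_L(\mathbf z,\cdot)\,\Theta_k'.
$$

By (2), $e^{-K/D}\le Z$ on the support of $\chi_0'$. The source thus has fixed compact support and uniformly bounded $L^1$ norm. It can be written as $h_0+h_1'$, with $h_0$ a multiple of $\Theta'$, and with $h_0,h_1$ uniformly bounded and supported in a fixed interval.

Lemma 3.1, applied to the scalar equation, now gives

$$
\sup_t\|\varphi\,(F_L(\mathbf z,\cdot,t)-\Theta)\|_{L^2(dy)}\le C,\qquad|\mathbf z-\mathbf z_0|<\varrho .\tag{10}
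$$

The approximations with frozen coefficients are holomorphic in $\mathbf z$. By Montel's theorem, applied against a countable dense set of test functions, their weak limit can be chosen holomorphic. On $\Omega$ it is the unique solution $F_L$. The extensions for different $\mathbf z_0$ therefore agree on overlaps. Hence $F_L-\Theta$ is holomorphic and uniformly bounded, with values in $Y$, on the complex $\varrho$-neighbourhood of $\Omega$.

Its Chebyshev coefficient of multi-index $\mathbf n$ is then bounded by $Ce^{-c\varrho|\mathbf n|}$. Summing over $|\mathbf n|>M$, we get

$$
\inf_{\mathsf p}\sup_\Omega\|F_L-\Theta-\mathsf p\|_Y\le C\varrho^{-d}e^{-c\varrho M}.\tag{11}
$$

This proves (b) when $\delta$ is constant.

*Step 3: removal of the truncation.* For $\mathbf z\in\Omega$, the difference $F-F_L$ solves (3) with zero initial datum and source

$$
-\big((a-a_L)F_L\big)'+(a-a_L)'F_L .
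$$

The source is supported in $y\le-L$. Apply Lemma 3.1 with $\psi=-(\omega+1)$ for $y<-R$ and $\psi=\omega$ for $y>R$. Then use (10) with $\mathbf z_0=\mathbf z$. With $\varphi$ as in Step 2 and $\delta_0=\min_\Omega|\delta|$, we find

$$
\|F-F_L\|_Y\le C\sup_{y\le-L}\frac{e^{(\omega+2)|y|}}{\varphi(y)}\le C\exp(-ce^{\delta_0L}).\tag{12}
$$

The last inequality holds because $\log\varphi(-L)\ge ce^{\delta_0L}$ and, for large $L$, $|\varphi'/\varphi|\ge\omega+2$ on $y\le-L$.

*Step 4: choice of $L$.* For large $M$, take $L=\delta_0^{-1}\log M$ in (9), (11) and (12). The remaining values of $M$ are covered by a fixed $L$ and a larger constant. ∎

## 4 Non-monotone therapies

In this section $d=1$, and $\rho$ has a density that is positive almost everywhere on $[-1,1]$, for instance a uniform or Beta density. The projection $P_M$ is onto the polynomials of degree at most $M$.

**Theorem 4.1.** *Suppose that the therapy is not monotone. There exist real numbers $\alpha_0>0,\alpha_1,\beta_0,\beta_1,\beta_2$, a number $\sigma_0>0$, an integer $M_0$ and an open half-line $I$ with the following property. Consider the Gompertz law*

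$$
\alpha(z)=\alpha_0+\sigma^2\alpha_1z,\qquad
\alpha(z)\log x_L(z)=\beta_0+\sigma^2\Big(\frac12+\beta_1z+\beta_2z^2\Big),\tag{13}
$$

*and any compactly supported deterministic initial law giving positive mass to $I$. For all $\sigma\in(0,\sigma_0)$ outside a countable set there are $\lambda,C>0$ such that, for every $M\ge M_0$ and some $c_M>0$,*

$$
\|F(t)-F^M(t)\|_1\ge\int_{\mathbb R}\big(\mathbb E|F-F^M|^2\big)^{1/2}dy\ge c_Me^{\lambda t}-C,\qquad t\ge0.
$$

The proof occupies the rest of the section. We shall use repeatedly a standard consequence of the Neumann series [10].

**(R)** Suppose that $\|(\zeta-A)^{-1}\|\le K_0$ on a circle $\Gamma$ and $\|A-\tilde A\|\le1/(2K_0)$. Then $\|(\zeta-\tilde A)^{-1}\|\le2K_0$ on $\Gamma$. The Riesz projections of $A$ and $\tilde A$ associated with $\Gamma$ have the same rank, and differ in norm by at most $C_\Gamma K_0^2\|A-\tilde A\|$.

### 4.1 Loss of positivity of Galerkin propagators

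Let $A_j$ be the symmetric matrix of $v\mapsto P_M(z^jv)$ in the basis of orthonormal polynomials. Let $e_0,\dots,e_M$ be the coordinate vectors, so that $e_0$ represents the constant $1$. Consider

$$
\frac{dU}{dt}=-\big(\theta\Lambda^2A_2-2t\Lambda A_1+t^2\big)U,\qquad U(0)=\mathrm{Id}.\tag{14}
$$

Without the projection, $U$ would be multiplication by a positive function of $z$.

**Proposition 4.2.** *There exist $\tau,\Lambda,\theta>0$, an integer $M_0$ and a circle $\Gamma\subset\{\operatorname{Re}\zeta<0\}$ such that, for all $M\ge M_0$, the matrix $U_M=U(\tau)$ has the following properties:*

1. *it has an eigenvalue inside $\Gamma$;*
2. *its resolvent is bounded on $\Gamma$, uniformly in $M$;*
3. *$e_0$ is a cyclic vector for $U_M$.*

*Proof.* We take $\theta=1$ until the end of the proof.

*Step 1: the limit $M\to\infty$.* The matrix $J_M=A_1$ is a Jacobi matrix, with off-diagonal entries $\gamma_n>0$. The three-term recurrence gives

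$$
A_2=J_M^2+\gamma_{M+1}^2e_Me_M^T.
$$

The matrix in (14) is therefore $(\Lambda J_M-t)^2+\Lambda^2\gamma_{M+1}^2e_Me_M^T$.

By Rakhmanov's theorem [11], our assumption on $\rho$ implies that $\gamma_n\to1/2$ and that the diagonal entries tend to $0$. Reverse the order of the coordinates and extend $J_M$ by zero to $\ell^2(\mathbb N_0)$. Then $e_M$ becomes a fixed vector $e$, and $J_M$ converges strongly to the Jacobi matrix $J$ with zero diagonal and off-diagonal entries $1/2$.

Let $U^\Lambda$ be the propagator of $(\Lambda J-t)^2+\frac{\Lambda^2}4ee^T$, and let

$$
U_M^0(t,s)=\exp\Big(-\int_s^t(\Lambda J_M-r)^2dr\Big).
$$

Duhamel's formula reads

$$
U_M(\tau)-U_M^0(\tau,0)=-\Lambda^2\gamma_{M+1}^2\int_0^\tau\big(U_M^0(\tau,t)e\big)\big(U_M(t)^Te\big)^Tdt .
$$

The two vectors in the integral are bounded and converge in norm. Hence the right-hand side converges in operator norm to the corresponding expression for $J$.

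For every real $p$ we have $\int_0^\tau(p-t)^2dt\ge\tau^3/12$. Thus $\|U_M^0(\tau,0)\|\le e^{-\tau^3/12}$, and the same holds for $J$. It follows that

$$
\limsup_{M\to\infty}\|U_M(\tau)-U^\Lambda(\tau)\|\le2e^{-\tau^3/12}.\tag{15}
$$

*Step 2: the limit $\Lambda\to\infty$.* The spectral measure of $J$ at its cyclic vector $e$ is $\frac2\pi\sqrt{1-z^2}\,dz$. In the variable $p=\Lambda z$, the generator of $U^\Lambda$ is unitarily equivalent to

$$
(p-t)^2+\frac{\Lambda}{2\pi}\langle g_\Lambda,\cdot\rangle g_\Lambda,\qquad g_\Lambda=(1-p^2/\Lambda^2)_+^{1/4},
$$

on $L^2(-\Lambda,\Lambda)$. Let this operator act on $L^2(\mathbb R)$. Call $H_\Lambda$ its value at $t=0$ and $\tilde U^\Lambda$ its propagator. Then $\tilde U^\Lambda$ is the direct sum of $U^\Lambda$ and a positive multiplication operator.

With $\mathsf r=(1+p^2)^{-1}$, we have

$$
(H_\Lambda+1)^{-1}=\mathsf r-\frac{\langle\mathsf rg_\Lambda,\cdot\rangle\,\mathsf rg_\Lambda}{2\pi/\Lambda+\langle g_\Lambda,\mathsf rg_\Lambda\rangle}
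\longrightarrow\mathsf r-\frac1\pi\langle\mathsf r,\cdot\rangle\,\mathsf r .
$$

The convergence holds in norm, also after multiplication on the left by $p$. Under the Fourier transform, with $p=-i\partial_\xi$, the limit is $(H_\infty+1)^{-1}$, where $H_\infty=-\partial_\xi^2$ has a Dirichlet condition at $\xi=0$.

By functional calculus, $e^{-sH_\Lambda}$ and

$$
pe^{-sH_\Lambda}=p(H_\Lambda+1)^{-1}(H_\Lambda+1)e^{-sH_\Lambda}
$$

converge in norm for each $s>0$. Moreover $\|pe^{-sH_\Lambda}\|\le s^{-1/2}$, because $p^2\le H_\Lambda$. The same statements hold for the adjoints. Iterating

$$
\tilde U^\Lambda(t)=e^{-tH_\Lambda}+\int_0^te^{-(t-s)H_\Lambda}(2sp-s^2)\,\tilde U^\Lambda(s)\,ds
$$

and using dominated convergence, we find that $\tilde U^\Lambda(\tau)$ converges in norm to the propagator $U^\infty(\tau)$ of $(p-t)^2$ with the Dirichlet condition. Factoring $e^{it\xi}$ out of the unknown shows that

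$$
U^\infty(\tau)=e^{i\tau\xi}e^{-\tau(-\partial_\xi^2+i\xi)}.\tag{16}
$$

This operator acts separately on the two half-lines. After reflection, its two parts are complex conjugates of each other.

*Step 3: large $\tau$.* We recall the following facts about the Dirichlet realisation $\mathcal A$ of $-\partial_\xi^2+i\xi$ on $\mathbb R_+$, see [12, 13]. It is m-accretive and has compact resolvent. Its eigenvalues are $\lambda_j=e^{i\pi/3}|\mathsf a_j|$, where $\mathsf a_j<0$ are the zeros of the Airy function, and they are algebraically simple. The first eigenfunction $\phi$ is a multiple of $\operatorname{Ai}(e^{i\pi/6}\xi+\mathsf a_1)$. It satisfies $\phi'(0)\ne0$ and can be normalised by $\int\phi^2=1$.

By Duhamel's formula, $\tilde U^\Lambda(\tau)$ differs from multiplication by $\exp(-\int_0^\tau(p-t)^2dt)$ by a compact operator. The same is true of its norm limit. Hence $e^{-\tau\mathcal A}$ has essential norm at most $e^{-\tau^3/12}$, and the essential growth bound of the semigroup is $-\infty$. The spectral expansion above the essential growth bound [14, Section V.3] gives, in norm and for some $\varepsilon>0$,

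$$
e^{-\tau\mathcal A}=e^{-\tau\lambda_1}\langle\bar\phi,\cdot\rangle\phi+O\big(e^{-\tau(\operatorname{Re}\lambda_1+\varepsilon)}\big).
$$

After multiplication by $e^{i\tau\xi}$, the rank one term has the eigenvalue

$$
\zeta_\tau=e^{-\tau\lambda_1}\int_0^\infty e^{i\tau\xi}\phi^2d\xi=\frac{2\phi'(0)^2}{i\tau^3}\,e^{-\tau\lambda_1}\big(1+O(\tau^{-1})\big),
$$

by integration by parts. Since $\operatorname{Im}\lambda_1\neq0$, the number $\zeta_\tau$ is real and negative along a sequence $\tau\to\infty$.

For such $\tau$, let $N$ be the direct sum of the rank one terms on the two half-lines. Then $N^2=\zeta_\tau N$, so that

$$
(\zeta-N)^{-1}=\frac1\zeta+\frac{N}{\zeta(\zeta-\zeta_\tau)}.
$$

On $\Gamma=\{|\zeta-\zeta_\tau|=|\zeta_\tau|/2\}$ this resolvent is bounded by $K_\tau=C\tau^6e^{\tau\operatorname{Re}\lambda_1}$. The Riesz projection has rank two. Furthermore,

$$
K_\tau\big(\|U^\infty(\tau)-N\|+e^{-\tau^3/12}\big)\longrightarrow0.\tag{17}
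$$

*Step 4: choice of the parameters.* Fix $\tau$ in the sequence so that (17) is below $1/100$. Then fix $\Lambda$ large, and finally $M_0$ large. Apply (R) successively from $N$ to $U^\infty$, from $U^\infty$ to $\tilde U^\Lambda$, and, using (15), from $U^\Lambda$ to $U_M$. The direct summands added in Steps 1 and 2 are positive operators and have no spectrum on or inside $\Gamma$. This proves properties 1 and 2.

Since $\|A_j\|\le1$, these properties persist for $\theta$ in an interval around $1$ that does not depend on $M$. The function

$$
\theta\mapsto\det\big(e_0,U_Me_0,\dots,U_M^Me_0\big)
$$

is entire. It does not vanish at $\theta=0$, where $U_M=\exp(\tau^2\Lambda J_M-\tau^3/3)$, because $e_0$ is cyclic for a Jacobi matrix. Discarding countably many values of $\theta$, we obtain property 3 for all $M$. ∎

### 4.2 The metastable landscape

Given $\alpha_0>0$ and $\beta_0\in\mathbb R$, set

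$$
V(y)=\int_0^yk+\frac{\alpha_0}2y^2-\beta_0y .
$$

By (2), $V'(y)\operatorname{sign}y\ge\alpha_0|y|/2$ for large $|y|$. For $c\in\mathbb R$, let $\Delta_c$ be the closed set of pairs $(r,s)$ such that $s$ lies between $c$ and $r$.

**Lemma 4.3.** *If $k$ is not monotone, then $\alpha_0,\beta_0$ can be chosen so that $V$ has a unique global minimiser $y_m$, and $V(s)-V(r)$ has a unique maximiser $(r,s)=(y_w,y_b)$ on $\Delta=\Delta_{y_m}$, with maximum $h>0$.*

*Proof.* The primitive of $k$ is not convex. Hence there are points $y_-<y_0<y_+$ and a nonempty open set $\mathcal O$ of parameters for which $V(y_0)>\max V(y_\pm)$.

Let $h_c=\max_{\Delta_c}(V(s)-V(r))$. For any $c$, the point $y_0$ lies between $c$ and one of $y_\pm$. Thus $h_c>0$ on $\mathcal O$.

The functions $-\min V$ and $h_c$ are finite and convex in $(\alpha_0,\beta_0)$. Choose a point of $\mathcal O$ at which $\min V$ and all $h_c$ with $c$ rational are differentiable. Every optimiser supplies a subgradient. Therefore the minimiser $y_m$ is unique, and all maximisers on $\Delta_c$ share the values of $s-r\ne0$ and $s^2-r^2$. For rational $c$ the maximiser is thus unique.

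The sets $\Delta_c$ and $\Delta$ differ only by pairs with $s$ between $c$ and $y_m$. For those pairs, $V(s)-V(r)\le V(s)-V(y_m)<h/2$ if $c$ is close to $y_m$. The two sets then have the same maximisers. ∎

The point $y_w$ is the bottom of a secondary well. It is separated from $y_m$ by a barrier whose top $y_b$ lies strictly between them. We take for $I$ the open half-line with endpoint $y_b$ that contains $y_w$.

With $\ell=\tau/(y_w-y_b)$, we choose the drift

$$
b=-V'+Dw,\qquad w(z,y)=2\Lambda\ell^2(y-y_b)z-\theta\Lambda^2\ell z^2 .
$$

This is the Gompertz model (13) with $\alpha_1=-\Lambda\ell^2$, $\beta_1=-\Lambda\ell^2y_b$ and $\beta_2=-\theta\Lambda^2\ell/2$. For small $\sigma$ we have $\alpha(z)>0$.

Let $W(y)$ be the Galerkin matrix of $w$. It is symmetric, independent of $D$, and satisfies $\|W(y)\|\le C(1+|y|)$ uniformly in $M$. Define

$$
\partial_r\mathbf U(r,s)=W(r)\mathbf U(r,s),\qquad\mathbf U(s,s)=\mathrm{Id}.
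$$

The substitution $t=\ell(y-y_b)$ gives

$$
\mathbf G:=\mathbf U(y_w,y_b)^T=e^{\tau^3/3}U_M^T .
$$

From now on $\Gamma$ denotes the circle of Proposition 4.2 multiplied by $e^{\tau^3/3}$, and $Q$ is the associated Riesz projection of $\mathbf G$. The matrix $Q^T$ is nonzero and commutes with $U_M$. Since $e_0$ is cyclic,

$$
Q^Te_0\ne0.\tag{18}
$$

### 4.3 A matrix version of Kramers' law

In coordinates, (4) reads $\partial_tF^M=D(F^M)''-B(F^M)'$ with $B=-V'+DW$. Observables evolve under

$$
\mathcal Lu=Du''+Bu'=D\,E^{-1}(Eu')',\qquad E(y)=e^{-V(y)/D}\,\mathbf U(y,y_m)^T.
$$

We invert this operator explicitly. Let $X$ be the space of continuous functions $u:\mathbb R\to\mathbb C^{M+1}$ with finite norm $\sup|u|/(1+|y|)$. Let $\Delta(y)$ be the part of $\Delta$ where $s$ lies between $y_m$ and $y$. Define

$$
\mathcal Ku(y)=\iint_{\Delta(y)}e^{(V(s)-V(r))/D}\,\mathbf U(r,s)^Tu(r)\,dr\,ds,\qquad
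\Pi u=\Big(\int E\Big)^{-1}\int Eu .
$$

We show below that $\int E$ is invertible for small $D$, so that $\Pi$ is a projection onto the constants. The kernel of $\mathcal K$ equals $E(s)^{-1}E(r)$. If $\Pi u=0$, then $E(\mathcal Ku)'=\int_y^\infty Eu$ on both sides of $y_m$, and therefore

$$
\mathcal L\mathcal Ku=-Du.\tag{19}
$$

Fix small disjoint closed intervals $I_w,I_b$, centred at $y_w,y_b$ and not containing $y_m$. Set

$$
T=\int_{I_w}e^{-V/D}\int_{I_b}e^{V/D},\qquad\mathcal G=T^{-1}(\mathrm{Id}-\Pi)\mathcal K .
$$

Then $D\log T\to h$ as $D\to0$. Let $\chi(y)$ be the fraction of $\int_{I_b}e^{V/D}$ that comes from points between $y_m$ and $y$, and put

$$
\mathcal Su=\chi\,\frac{\int_{I_w}u\,e^{-V/D}}{\int_{I_w}e^{-V/D}} .
$$

Since $0\le\chi\le1$ and $\chi=1$ on $I_w$, the operator $\mathcal S$ is a uniformly bounded projection. It commutes with $\mathbf G$.

**Lemma 4.4.** *As $D\to0$, we have $\|\mathcal G-\mathcal S\mathbf G\|_{X\to X}\to0$ uniformly in $M$. On an interval $0<D<D_0$ independent of $M$, the operator $\mathcal G$ is real analytic in $D$, and every function in its range has a bounded derivative.*

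*Proof.* Fix $R\ge1$ so large that $y_m,I_w,I_b$ lie in $(-R,R)$ and $V'\operatorname{sign}y\ge\alpha_0|y|/2$ outside. For small $D$ we have

$$
D^{-1}V'(y)\operatorname{sign}y-\|W(y)\|\ge|y|,\qquad |y|\ge R.
$$

Gronwall's lemma gives

$$
e^{(V(s)-V(r))/D}\|\mathbf U(r,s)\|\le e^{-(r^2-s^2)/2},\qquad(r,s)\in\Delta,\quad|s|\ge R.\tag{20}
$$

Thus $|(\mathcal Ku)'|\le2\|u\|_X$ for $|y|\ge R$. The region $|s|\ge R$ contributes at most $2$ to the norm of $\mathcal K$.

By Lemma 4.3 there is $\varepsilon\in(0,h)$ such that $V(s)-V(r)\le h-\varepsilon$ on the part of $\Delta\cap[-R,R]^2$ outside $I_w\times I_b$. That part contributes $O(e^{(h-\varepsilon)/D})$. So does the region $|s|\le R\le|r|$, as we see by factoring the kernel at $\pm R$ and using (20). All these contributions are $o(T)$.

On $I_w\times I_b$, the probability density $T^{-1}e^{(V(s)-V(r))/D}$ concentrates at $(y_w,y_b)$, and $\mathbf U$ is Lipschitz uniformly in $M$. Hence $\|T^{-1}\mathcal K-\mathcal S\mathbf G\|\to0$.

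The uniqueness of $y_m$ and (20) also show that, for each $\varepsilon'>0$,

$$
\int_{|y-y_m|>\varepsilon'}(1+|y|)\|E(y)\|\,dy=o\Big(\int e^{-V/D}\Big).
$$

Consequently $\int E\big/\int e^{-V/D}\to\mathrm{Id}$, and $\Pi$ is well defined and uniformly bounded. Since $\chi$ vanishes near $y_m$, we also have $\|\Pi\mathcal S\|\to0$. This proves the convergence.

The bound (20) remains valid in modulus for complex $1/D$ with large real part, and $\mathbf U$ does not depend on $D$. Therefore $\mathcal K$, $T$ and $u\mapsto\int Eu$ are holomorphic in $1/D$ in a half-plane independent of $M$. This gives the analyticity. ∎

### 4.4 Divergence of the scheme

*Proof of Theorem 4.1.* We construct unstable modes, show that the initial datum excites them, and deduce the lower bound.

*Step 1: unstable modes.* The resolvent

$$
(\zeta-\mathcal S\mathbf G)^{-1}=\zeta^{-1}(\mathrm{Id}-\mathcal S)+\mathcal S(\zeta-\mathbf G)^{-1}
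$$

is bounded on $\Gamma$ uniformly in $D$ and $M\ge M_0$. The associated Riesz projection is $\mathcal SQ$.

By Lemma 4.4 and (R), after decreasing $D_0=\sigma_0^2/2$ independently of $M$, the Riesz projection $\mathcal P$ of $\mathcal G$ is well defined and has finite positive rank. It is analytic in $D\in(0,D_0)$, and $\|\mathcal P-\mathcal SQ\|\to0$ as $D\to0$.

Let $\mathcal E$ be the range of $\mathcal P$. The operator $\mathcal G$ is invertible on $\mathcal E$, so $\mathcal E\subset\operatorname{ran}\mathcal G\subset\ker\Pi$. By (19),

$$
\mathcal L|_{\mathcal E}=-\frac DT\,(\mathcal G|_{\mathcal E})^{-1}.\tag{21}
$$

The disc bounded by $\Gamma$ lies in the open left half-plane. Hence all eigenvalues of (21) have real part at least $2\lambda$, where $\lambda=c_\Gamma D/T>0$ does not depend on $M$.

*Step 2: excitation.* By (18) there is a vector $v$ with $e_0\cdot Qv\ne0$. Here and below the dot is bilinear. Regarding $v$ as a constant function, set

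$$
j_M(D)=\int e_0\cdot\mathcal Pv\;dF_0 .
$$

As $D\to0$,

$$
j_M(D)=(e_0\cdot Qv)\int\chi\,dF_0+o(1).
$$

We have $\chi\ge0$ and $\chi\to1$ pointwise on $I$, and $I$ has positive initial mass. Thus the analytic function $j_M$ is not identically zero. We fix $D$ outside the countable union of the zero sets of all $j_M$, $M\ge M_0$.

*Step 3: growth.* Put $G=F^M-\Theta e_0$. For $u\in\mathcal E$, define

$$
\mathcal I_t(u)=\int u\cdot e_0\,\Theta'\,dy-\int u'\cdot G(t)\,dy .
$$

Integration by parts shows that $\mathcal I_t(u)=\int u\cdot(F^M)'dy$ for almost every $t$, and that $\mathcal I_0(\mathcal Pv)=j_M(D)\ne0$.

Test (4) with $\chi_nu'$, where $\chi_n$ are standard cut-offs. This is allowed because $u'$ is locally Lipschitz. We get

$$
-\frac d{dt}\int\chi_nu'\cdot G\,dy=\int\big(\chi_n\mathcal Lu+D\chi_n'u'\big)\cdot(F^M)'dy .
$$

Since $u'$ is bounded and $\mathcal Lu\in X$, condition (5) allows us to let $n\to\infty$. Hence $\frac d{dt}\mathcal I_t(u)=\mathcal I_t(\mathcal Lu)$, that is,

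$$
\mathcal I_t=\mathcal I_0\circ e^{t\mathcal L|_{\mathcal E}} .
$$

The space $\mathcal E$ is finite dimensional and $\mathcal I_0\ne0$. By Step 1, $\|\mathcal I_t\|\ge c_Me^{3\lambda t/2}$. On the other hand, $\|\mathcal I_t\|\le C_M(1+\int|G|\,dy)$. With a new constant $c_M>0$, it follows that

$$
\int|G(t)|\,dy\ge c_Me^{\lambda t}-1 .
$$

For each $z$, the exact solution is the distribution function of the diffusion with drift $b$ and noise $\sigma$. Since $yb\le C-cy^2$, its second moment is bounded uniformly in $z$ and $t$. Chebyshev's inequality gives $|F-\Theta|\le C/(1+y^2)$, and the lower bound follows from the triangle inequality. The first inequality in the statement is the Cauchy–Schwarz inequality. ∎

Theorems 3.2 and 4.1 together give the announced characterisation.

**Corollary 4.5.** *For a therapy as in Section 2.1, the following are equivalent.*

1. *The therapy is monotone.*
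2. *For every growth law, every $\rho$, every $\sigma>0$ and every compactly supported deterministic initial law, $\sup_{t\ge0}\|F(t)-F^M(t)\|_1\to0$ as $M\to\infty$.*

**Remark 1.** The rate obtained in Theorem 4.1 is $\lambda=e^{-(h+o(1))/D}$. It is small, of the same exponential order as Kramers' rate of escape from the secondary well. The thresholds $M_0$ and $\sigma_0$ are not explicit.

**Remark 2.** The two parameters in (13) are correlated. If $\alpha$ and $x_L$ depend on separate independent variables and a tensor product basis is used, as in the Gompertz tests of [1], the matrices $B(y)$ commute. The scheme then splits into scalar Fokker–Planck equations, and this instability cannot occur. Theorem 3.2 needs no such splitting and applies in particular to an uncertain von Bertalanffy exponent.

## Conclusions

The large time reliability of the sG method over this class of tumour models is decided by the monotonicity of the kill rate. For a monotone therapy and compactly supported deterministic data, the scheme is spectrally accurate at all times. This holds for uncertainties of any size, with fat tails allowed, and uniformly in the penalisation. For any other therapy in the class, arbitrarily small uncertainties can make the scheme diverge at small noise, and raising the degree does not remove the divergence.

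Our results concern the projection in the random space. They do not include the discretisation in volume and time, and they cover the Gamma initial data of [1] only after truncation. It remains open whether non-monotone therapies can destabilise the tensor product scheme for von Bertalanffy growth with independent parameters.
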